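\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\STR}{\mathsf{STR}}
\newcommand{\rme}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Rows and columns: A short proof of the strategy representability gap
for monotone submodular social welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of \citet{Fujii25} on the strategy
representability gap, the fraction of the optimal expected welfare that remains
attainable in a Bayesian game when every player acts on their own type alone.
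The setting is a finite $n$-player game whose welfare is a single non-negative
monotone submodular function of the chosen actions. For every prior and every
$n$, we show that the gap is at least $1/(\sqrt{2n}+1/2)$. The earlier bound was
about $1/(3.58\sqrt{n})$, for square $n$.

The proof draws an array of sampled actions and evaluates two telescoping sums,
one along the rows and one down a column. It needs no correlation gap theorem,
no multilinear extension, and no distinction between heavy and light actions.
For completeness, we also prove the bound $1-1/\rme$ for independent priors and
verify that both this constant and the order $1/\sqrt{n}$ are best possible.
\end{abstract}

\tableofcontents

\section{Introduction}

Private information limits social welfare even when all players cooperate. A
planner who sees every type can choose the best action profile for each
realization, whereas a player who sees one type must respond to it in the same
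way whatever the other types are. The ratio between the best expected welfare in
the second situation and in the first is the \emph{strategy representability
gap} (SR gap).

\citet{Fujii25} determined this ratio for monotone submodular welfare. In the
worst case it is $1-1/\rme$ for independent types and $\Theta(1/\sqrt{n})$ for
correlated types, where $n$ is the number of players. This result is the core of
his analysis of the price of anarchy (PoA) and the price of stability (PoS) in
Bayesian versions of the valid and basic utility games of \citet{Vetta02}.

The difficult part is the lower bound for correlated types
\citep[Theorem~3.4]{Fujii25}. It states that, for square $n$, the SR gap is at
least
\[
\frac{1}{\bigl(2+\frac{1}{1-1/\rme}\bigr)\sqrt{n}}\approx\frac{1}{3.58\sqrt{n}}.
\]
Its proof divides each player's actions into heavy and light ones and bounds
three resulting terms. It uses the gradient and the concavity of the multilinear
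extension, the correlation gap theorem \citep{Vondrak07,ADSY12}, and a dominance
theorem for negatively dependent distributions \citep{QS22}. The purpose of this
paper is to obtain the bound directly from the definition of submodularity.

\begin{table}[t]
\caption{The two proofs of the lower bound for correlated priors.}
\label{table}
\centering
\medskip
\begin{tabular}{l|ll}
& \citet{Fujii25} & Theorem~\ref{thm:main} \\
\hline
Bound & $\approx 1/(3.58\sqrt{n})$, square $n$ & $1/(\sqrt{2n}+1/2)$, all $n$ \\
Imported theorems & correlation gap, submodular dominance & none \\
Method & heavy/light split, multilinear extension & two telescoping sums
\end{tabular}
\end{table}

\subsection{Our contribution}

We analyze the same randomized strategy as Fujii: each player samples from the
distribution of their optimal action, conditioned on their own type. Let $W$ be
its expected welfare. We run this strategy $m$ times on one type profile and
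record the actions in an array with a row for each player and a column for each
run.

Given a player's type, their optimal action behaves like one more entry of their
row. Its marginal values with respect to the prefixes of the row therefore add
up, in expectation, to the value of the row. A second telescoping sum, down one
column, shows that the values of the $n$ rows add up to at most $(n-1+m)W$ in
expectation. Choosing $m\approx\sqrt{2n}$ finishes the proof (see
Table~\ref{table}).

All results concern finite games with one non-negative monotone submodular
welfare function common to all type profiles.
\begin{itemize}
\item For every prior and every $n$, the SR gap is at least
$1/(\sqrt{2n}+1/2)\ge 1/(2\sqrt{n})$ (Theorem~\ref{thm:main}). This implies
Fujii's theorem, and its proof is our main contribution.
\item An optional extra step improves the bound to $(\sqrt{2}-o(1))/\sqrt{n}$
(Proposition~\ref{prop:refined}). Fujii's upper bound is $2/\sqrt{n}$, and we do
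not determine the optimal constant.
\item We give self-contained proofs of the other parts of Fujii's
characterization: the bound $1-1/\rme$ for independent priors
(Proposition~\ref{prop:ind}) and the two upper bounds
(Propositions~\ref{prop:ind-ub} and~\ref{prop:cor-ub}).
Sections~\ref{sec:poa} and~\ref{sec:pos} record the consequences for the PoA and
PoS.
\end{itemize}

\subsection{Related work}

The closest work is \citet{Fujii25}, which contains the only earlier proof of
the correlated bound that we know. Besides the model and the strategy, we take
from it the idea of comparing a player's optimal action with a random set of
about $\sqrt{n}$ of that player's own actions. Fujii forms this set by
multiplying inclusion probabilities by $\sqrt{n}$, so actions of probability
above $1/\sqrt{n}$ need separate treatment. We sample with replacement, which
treats all actions alike and makes the sums telescope. Our
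inequality~\eqref{eq:column} does the job of his Lemma~3.5. Our two upper-bound
examples are variants of his, and the reductions in Sections~\ref{sec:poa}
and~\ref{sec:pos} are his, building on \citet{Vetta02} and
\citet{Roughgarden15}.

The elementary devices that we use are familiar. Inequality~\eqref{eq:basic}
underlies the analysis of the greedy algorithm by \citet{NWF78}. Exchanging a
true input with a fresh sample is central to boosted sampling \citep{GPRS04}.
Charging to marginal values in a fixed order appears in the cost-sharing
approach to the correlation gap of \citet{ADSY12}. For independent priors we use
the differential inequality known from the correlation gap theorem
\citep{Vondrak07} and the continuous greedy algorithm \citep{CCPV11}, and we
claim no new technique there.

For cost minimization, the loss caused by private information was studied by
\citet{AEFT12}. \citet{Syrgkanis15} called it the information gap and bounded it
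by sampling arguments in network design games with independent types.

\section{Preliminaries}

\subsection{Bayesian games with submodular social welfare}\label{sec:model}

We follow the model of \citet{Fujii25}. The players are $N=[n]=\{1,\dots,n\}$. A
type profile $\theta=(\theta_1,\dots,\theta_n)$ is drawn from a prior $\rho$ on
a finite set $\Theta_1\times\dots\times\Theta_n$. Types of probability zero are
discarded. Player $i$ observes $\theta_i$ and picks an action from a finite
non-empty set $A_i^{\theta_i}$. These sets are pairwise disjoint, and $E$ is
their union. We write $A^\theta=\prod_i A_i^{\theta_i}$ and identify an action
profile with the set of its entries. A strategy $s_i$ assigns an action
$s_i(\theta_i)\in A_i^{\theta_i}$ to each type, and
$s(\theta)=(s_1(\theta_1),\dots,s_n(\theta_n))$.

The welfare of an action profile $a$ is $f(a)$, where
$f\colon 2^E\to\mathbb{R}_{\ge0}$. Put $f(u\mid X)=f(X\cup\{u\})-f(X)$.
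Throughout the paper, $f$ is monotone and submodular, which means that
\[
f(u\mid X)\ge f(u\mid Y)\ge 0
\qquad\text{for all } X\subseteq Y\subseteq E \text{ and } u\in E.
\]

The game is a \emph{Bayesian valid utility game} if its payoffs $v_i$ satisfy
$\sum_i v_i(a)\le f(a)$ and $v_i(a)\ge f(a_i\mid a_{-i})$ for all $a$ and $i$.
It is a \emph{Bayesian basic utility game} if the second condition is always an
equality. Every such $f$ is the welfare function of a basic game, because
$\sum_i f(a_i\mid a_{-i})\le\sum_i f(a_i\mid\{a_1,\dots,a_{i-1}\})\le f(a)$. Our
examples therefore need not specify payoffs.

\subsection{Equilibrium concepts in Bayesian games}

These notions are needed only in Sections~\ref{sec:poa} and~\ref{sec:pos}.
Suppose that a mediator sees $\theta$ and recommends a random profile
$a\in A^\theta$. The recommendation rule is a \emph{strategic-form coarse
Bayesian solution} (SFCBS) if $\E[v_i(a)]\ge\E[v_i(s_i(\theta_i),a_{-i})]$ for
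every player $i$ and strategy $s_i$. This is the broadest equilibrium concept in
\citet{Fujii25}. A \emph{Bayes--Nash equilibrium} is a profile of independently
randomized strategies in which no player can raise their expected payoff by
changing strategy. The PoA and PoS of a concept are the expected welfare of its
worst and best equilibrium, divided by $\E[\max_{a\in A^\theta}f(a)]$.

\subsection{Submodular functions}

Adding elements one at a time shows that, for any $X\subseteq E$ and any
$u_1,\dots,u_k\in E$, not necessarily distinct,
\begin{equation}\label{eq:basic}
f(\{u_1,\dots,u_k\})\le f(X\cup\{u_1,\dots,u_k\})
\le f(X)+\sum_{j=1}^k f(u_j\mid X).
\end{equation}
In the same way, $f(X\cup Y)-f(X)\le f(Y)-f(\emptyset)$, so $f$ is subadditive:
$f(X\cup Y)\le f(X)+f(Y)$.

\section{Strategy representability gap}

\begin{definition}[\citealp{Fujii25}]
Let
\[
\OPT=\E\Bigl[\max_{a\in A^\theta}f(a)\Bigr]
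\qquad\text{and}\qquad
\STR=\max_{s}\E[f(s(\theta))].
\]
The SR gap of a game with $\OPT>0$ is $\STR/\OPT$.
\end{definition}

For each $\theta$, fix an optimal profile $a^\theta\in A^\theta$. Let
$w_i^{\theta_i}$ be the conditional distribution of $a_i^\theta$ given
$\theta_i$. In the \emph{resampling strategy}, each player $i$ observes
$\theta_i$ and plays $b_i\sim w_i^{\theta_i}$, using their own independent
randomness. Define
\[
W=\E[f(\{b_1,\dots,b_n\})].
\]
The draws could be made for all types in advance, so $W$ is an average of the
values of strategy profiles. Hence $W\le\STR$.

Each lower bound below has the form $\OPT\le KW$ with $K\ge1$. In proving it, we
may and do assume $f(\emptyset)=0$. Indeed, subtracting $c=f(\emptyset)\ge0$
from $f$ subtracts $c$ from both $\OPT$ and $W$, and $\OPT-c\le K(W-c)$ implies
$\OPT\le KW$.

\subsection{Independent case}

Nothing in this subsection is used in the correlated case.

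\begin{proposition}\label{prop:ind}
In the model of Section~\ref{sec:model}, if the types are independent, then
$W\ge(1-1/\rme)\OPT$. In particular, the SR gap is at least $1-1/\rme$.
\end{proposition}

\begin{proof}
Since the types are independent, so are $b_1,\dots,b_n$. Let $o=a^{\theta'}$ for
a fresh draw $\theta'\sim\rho$. Then $o$ is independent of $b$, and $o_i$ has
the same distribution as $b_i$.

For $p\in[0,1]$, let $B$ retain each $b_i$ independently with probability $p$.
Put $B_{-i}=B\setminus\{b_i\}$ and $g(p)=\E[f(B)]$, so that $g$ is a polynomial
with $g(0)=0$ and $g(1)=W$. As a function of the retention probability of $b_i$
alone, $\E[f(B)]$ is affine with slope $\E[f(b_i\mid B_{-i})]$. Each of $b_i$
and $o_i$ is independent of $B_{-i}$. The chain rule, submodularity,
and~\eqref{eq:basic} therefore give
\[
g'(p)=\sum_{i}\E[f(b_i\mid B_{-i})]
=\sum_{i}\E[f(o_i\mid B_{-i})]
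\ge\sum_{i}\E[f(o_i\mid B)]
\ge\OPT-g(p).
\]
Thus $\rme^{p}(\OPT-g(p))$ is non-increasing, and $\rme\,(\OPT-W)\le\OPT$.
\end{proof}

The constant is optimal. We modify Fujii's example so that a greedy assignment
can replace the theorem on perfect matchings in random graphs.

\begin{proposition}\label{prop:ind-ub}
There are $n$-player Bayesian basic utility games with independent types whose
SR gap tends to $1-1/\rme$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $n\ge3$, $d=\lceil\sqrt n\rceil$, and $q=d/n<1$. Each type is an independent
uniformly random $d$-subset of $[n]$. A player selects one point of their
subset, and $f$ counts the distinct selected points.

A planner can go through the players in order and give each a new point whenever
possible. This fails for player $i$ with probability at most $((i-1)/n)^d$.
Hence $\OPT\ge n-n\int_0^1x^d\,\mathrm{d}x=nd/(d+1)$.

Now fix a strategy profile, and let $x_{iu}$ be the probability that player $i$
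selects $u$. Then $x_{iu}\le q$ and $\sum_{i,u}x_{iu}=n$. Convexity of
$x\mapsto(1-q)^{x/q}$ gives $1-x\ge(1-q)^{x/q}$ on $[0,q]$. By Jensen's
inequality, the expected number of unselected points is
\[
\sum_{u}\prod_i(1-x_{iu})\ge\sum_u(1-q)^{\sum_i x_{iu}/q}\ge n(1-q)^{1/q}.
\]
The SR gap is thus at most $(1+1/d)\bigl(1-(1-q)^{1/q}\bigr)$, which tends to
$1-1/\rme$. Proposition~\ref{prop:ind} gives the matching lower bound.
\end{proof}

\subsection{Correlated case}

We now prove the main theorem.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for every $n\ge1$ and every prior,
$\OPT\le(\sqrt{2n}+1/2)\,W$. In particular, every $n$-player Bayesian valid or
basic utility game has SR gap at least
\[
\frac{1}{\sqrt{2n}+1/2}\ge\frac{1}{2\sqrt n}.
\]
\end{theorem}

\begin{proof}
Let $m$ be a positive integer. Draw $\theta\sim\rho$ and then, given $\theta$,
an $n\times m$ array of independent actions $b_{i,t}\sim w_i^{\theta_i}$. Each
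column is a run of the resampling strategy, so its expected value under $f$ is
$W$. Denote the prefixes of row $i$ and of the first column by
\[
R_i^t=\{b_{i,1},\dots,b_{i,t}\}
\qquad\text{and}\qquad
C_i=\{b_{1,1},\dots,b_{i,1}\},
\]
with $R_i^0=C_0=\emptyset$.

\medskip\noindent\emph{Along the rows.}
The distribution of row $i$ given $\theta$ depends only on $\theta_i$. Given
$\theta_i$, this row is therefore independent of $\theta_{-i}$, and
$a_i^\theta,b_{i,1},\dots,b_{i,m}$ are independent with common distribution
$w_i^{\theta_i}$. Hence, for $t\in[m]$,
\[
\E[f(a_i^\theta\mid R_i^{t-1})]=\E[f(b_{i,t}\mid R_i^{t-1})]
=\E[f(R_i^t)-f(R_i^{t-1})].
\]
Apply~\eqref{eq:basic} to $a^\theta$, taking for $X$ the union
$B^{t-1}=\bigcup_iR_i^{t-1}$ of the first $t-1$ columns. Since
$f(a_i^\theta\mid B^{t-1})\le f(a_i^\theta\mid R_i^{t-1})$, we get
\begin{equation}\label{eq:step}
\OPT\le\E[f(B^{t-1})]+\sum_{i}\E[f(R_i^t)-f(R_i^{t-1})].
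\end{equation}
By subadditivity, $\E[f(B^{t-1})]\le(t-1)W$. Summing over $t\in[m]$ gives
\begin{equation}\label{eq:rows}
m\,\OPT\le\binom m2W+\sum_{i}\E[f(R_i^m)].
\end{equation}

\medskip\noindent\emph{Down a column.}
Given $\theta$, the entries of row $i$ are identically distributed and
independent of $C_{i-1}$. Hence, for $t\in[m]$,
\begin{equation}\label{eq:swap}
\E[f(b_{i,t}\mid C_{i-1})]=\E[f(b_{i,1}\mid C_{i-1})]=\E[f(C_i)-f(C_{i-1})].
\end{equation}
Applying~\eqref{eq:basic} to row $i$ with $X=C_{i-1}$, we get
\[
\E[f(R_i^m)]\le\E[f(C_{i-1})]+m\,\E[f(C_i)-f(C_{i-1})].
\]
The first term on the right is $0$ for $i=1$ and at most $\E[f(C_n)]=W$
otherwise. Summing over $i\in N$ gives
\begin{equation}\label{eq:column}
\sum_{i}\E[f(R_i^m)]\le(n-1+m)\,W.
\end{equation}

\medskip
By~\eqref{eq:rows} and~\eqref{eq:column},
\[
\OPT\le\Bigl(\frac{m+1}{2}+\frac{n-1}{m}\Bigr)W
=\Bigl(\sqrt{2n}+\frac12+\frac{(m-\sqrt{2n})^2-2}{2m}\Bigr)W.
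\]
The last fraction is negative for $m=\lceil\sqrt{2n}\,\rceil$.
\end{proof}

The order $1/\sqrt n$ cannot be improved. The following is Fujii's example, with
a cyclic shift in place of a random permutation.

\begin{proposition}\label{prop:cor-ub}
For every $n$, some $n$-player Bayesian basic utility game has SR gap at most
$2/\sqrt n$.
\end{proposition}

\begin{proof}
Let $k=\lceil\sqrt n\rceil$. Draw $z\in\mathbb{Z}_n^k$ and $j\in[k]$
independently and uniformly. The type $\theta_i\in\mathbb{Z}_n^k$ is obtained by
adding $i$ to coordinate $j$ of $z$. Player $i$ chooses some $h\in[k]$ and
thereby covers the point $(h,\theta_i(h))$, and $f$ counts the covered points.

If everyone chooses $j$, the $n$ points are distinct, so $\OPT=n$. However,
$\theta_i$ is uniform for each value of $j$, so under any strategy player $i$
chooses $j$ with probability $1/k$. All other choices land among the $k-1$
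points $(h,z(h))$ with $h\ne j$. Thus $\STR\le n/k+k-1\le2\sqrt n$.
\end{proof}

This completes the characterization. At the cost of one more step, the same
array gives an asymptotically better constant.

\begin{proposition}\label{prop:refined}
In the model of Section~\ref{sec:model}, for every prior,
$\OPT\le(\sqrt{n/2}+O(1))\,W$ with an absolute implied constant. Hence the SR
gap is at least $(\sqrt2-o(1))/\sqrt n$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Use the array from the proof of Theorem~\ref{thm:main} with
$m=\lceil\sqrt{2n}\,\rceil+3$, so that $\binom m2\ge n+m$. Put
\[
H=\frac1n\sum_i\E[f(R_i^m)]
\qquad\text{and}\qquad
D=\frac1n\sum_i\E[f(C_n\cup R_i^m)-f(R_i^m)].
\]
Start from $R_i^m$ and add the first $t-1$ columns one at a time. By
submodularity and the symmetry of the columns, each adds at most
$\E[f(C_n\cup R_i^m)-f(R_i^m)]$ in expectation. Averaging over $i$ gives
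$\E[f(B^{t-1})]\le H+(t-1)D$. We insert this in~\eqref{eq:step} and sum over $t$
to obtain
\[
m\,\OPT\le(m+n)H+\binom m2D\le\binom m2(H+D).
\]
Next, \eqref{eq:basic} with $X=C_n$, submodularity, and~\eqref{eq:swap} give
\[
\E[f(C_n\cup R_i^m)]\le W+m\,\E[f(C_i)-f(C_{i-1})].
\]
Averaging over $i$ yields $H+D\le(1+m/n)W$. Therefore
$\OPT\le\frac{m-1}{2}\bigl(1+\frac mn\bigr)W=(\sqrt{n/2}+O(1))\,W$.
\end{proof}

\section{Price of anarchy in Bayesian valid utility games}\label{sec:poa}

The smoothness argument of \citet[Section~4.1]{Fujii25} converts a bound on the
SR gap into a bound on the PoA. We repeat it with the new constant.

\begin{corollary}
In every $n$-player Bayesian valid utility game, the PoA for SFCBSs is at least
$1/(2\sqrt{2n}+1)$. If the types are independent, it is at least $(1-1/\rme)/2$.
\end{corollary}

\begin{proof}
Let $a$ be the profile recommended by an SFCBS, and let $s$ attain $\STR$.
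Validity, the equilibrium condition, submodularity, and~\eqref{eq:basic} give
\[
\E[f(a)]\ge\sum_i\E[v_i(a)]\ge\sum_i\E[v_i(s_i(\theta_i),a_{-i})]
\ge\sum_i\E[f(s_i(\theta_i)\mid a)]\ge\STR-\E[f(a)].
\]
Thus $\E[f(a)]\ge\STR/2$. Now apply Theorem~\ref{thm:main} or
Proposition~\ref{prop:ind}.
\end{proof}

\section{Price of stability in Bayesian basic utility games}\label{sec:pos}

In basic games the SR gap transfers to the PoS without loss, as shown by
\citet[Section~5.2]{Fujii25}.

\begin{corollary}
In every $n$-player Bayesian basic utility game, the PoS for Bayes--Nash
equilibria equals the SR gap. It is therefore at least $1/(\sqrt{2n}+1/2)$, and
at least $1-1/\rme$ if the types are independent.
\end{corollary}

\begin{proof}
Since $v_i(a)=f(a)-f(a_{-i})$, a change in the strategy of player $i$ alters
their expected payoff and the expected welfare by the same amount. A strategy
profile attaining $\STR$ is therefore a Bayes--Nash equilibrium. Every
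Bayes--Nash equilibrium is a distribution over strategy profiles, so none has
expected welfare above $\STR$. The two bounds follow from Theorem~\ref{thm:main}
and Proposition~\ref{prop:ind}.
\end{proof}

\end{document}
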